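# THE BIT COMPLEXITY OF CROSS-CLIENT EDGES IN FEDERATED GRAPH NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated graph neural networks must repeatedly exchange node embeddings across clients, because the embeddings drift during training. CE-FedGNN reaches an $\varepsilon$-stationary point after sending $O(\varepsilon^{-4})$ embeddings. We determine how far this traffic can be reduced for two clients with free local computation, an unconstrained model, and arbitrary bounded, Lipschitz and smooth embedding maps. On every unweighted bounded-degree cut with $n$ boundary nodes, the optimal number of bits for the worst smooth edge loss is
$$\tilde\Theta\big(\varepsilon^{-2}+\min\{n^{3/4}\varepsilon^{-3/2},\ \varepsilon^{-3}\}\big).$$
For the dot-product edge loss, we determine the optimum on every weighted cut. It is
$$\tilde\Theta\big(\varepsilon^{-2}+\max_k\min\{k^{5/6}s_k^{1/3}\varepsilon^{-4/3},\ s_k^2\varepsilon^{-3}\}\big),$$
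where $s_k$ is the $k$-th singular value of the optimally rescaled cut matrix. The notation hides factors polynomial in $\log(n/\varepsilon)$ and in the model and embedding dimensions. The lower bounds hold once these dimensions are polylogarithmic, and they apply to all interactive randomized protocols.

## 1 INTRODUCTION

When a graph is split between institutions, the loss on an edge joining two of them depends on two embeddings, and each client can compute only one. Both embeddings change whenever the model does. Training therefore has a communication cost that ordinary federated learning does not have.

CE-FedGNN (Anonymous; see also Guo et al., 2026) reduces this cost by reusing stale embeddings. To reach gradient norm $\varepsilon$, it runs $T=O(\varepsilon^{-4})$ iterations in $O(T^{3/4})$ rounds. Each round carries $O(T^{1/4})$ embeddings, so the total traffic is still $O(T)$. How much of it is necessary, and how does the answer depend on the cross-client edges?

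A generic improvement is available. Treating the edges as the terms of a finite sum and applying variance reduction (Fang et al., 2018) uses $O(\min\{\sqrt n\,\varepsilon^{-2},\varepsilon^{-3}\})$ embeddings on a bounded-degree cut with $n$ nodes. Oracle lower bounds do not show that this is optimal. A client knows its own embedding maps completely and may send any function of them. In fact, the $\sqrt n\,\varepsilon^{-2}$ term can be improved, while the $\varepsilon^{-3}$ term cannot.

We study two clients with arbitrary smooth embedding maps and an unconstrained model. We count bits, do not charge for local computation, and ignore factors polynomial in the dimensions and in logarithms. The contributions are the following.

- **Multiscale extrapolation.** Clients send tangent approximations of their embeddings on logarithmically many time scales. This uses $\tilde O(\varepsilon^{-2}+\min\{n^{3/4}\varepsilon^{-3/2},\varepsilon^{-3}\})$ bits for every smooth edge loss. Up to $\varepsilon^{-2/3}$ boundary nodes can thus be handled within the cost of plain gradient descent.
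- **A matching lower bound for all protocols.** For a suitable smooth edge loss, this rate is optimal on every unweighted bounded-degree cut. On large cuts of this kind, the traffic of CE-FedGNN can be reduced from $T$ to $T^{3/4}$ and no further.
- **A characterization on every cut.** For the dot-product edge loss, we prove matching bounds for every weighted cut and every accuracy. For example, unweighted cuts of constant density cost $\tilde\Theta(\varepsilon^{-2})$ bits regardless of size, whereas large matchings cost $\tilde\Theta(\varepsilon^{-3})$.

## 2 RELATED WORK

**Federated Graph Neural Networks.** FedGCN (Yao et al., 2023) exchanges neighbor information once, and CE-FedGNN refreshes it periodically. Our algorithm combines Taylor compensation of staleness (Zheng et al., 2017) with multilevel sampling (Giles, 2008). Its dyadic schedule resembles that of Arora et al. (2023).

**Lower Bounds for Stationary Points.** The oracle bounds $\varepsilon^{-2}$ (Carmon et al., 2020) and $\varepsilon^{-3}$ (Arjevani et al., 2023) count gradient queries. The first is now known even in fixed dimension (arXiv:2612.39689; arXiv:2612.42959). Distributed versions such as Sun & Hong (2018) restrict the form of the algorithm. The bit lower bounds of Alistarh & Korhonen (2020) concern global minimization. Our contribution is the cut-dependent terms, for which we know of no earlier bit lower bound. We also prove the $\varepsilon^{-2}$ term, so that the statements are tight.

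**Communication Complexity.** The closest work on estimation is Gopalan et al. (2025). They give spectral upper and lower bounds for estimating one bilinear form in two probability vectors. We use the same diagonalization idea, together with a change of density in the style of Lewis (1978). This makes the bounds match for every cut matrix when the vectors have bounded entries.

Babichenko et al. (2019) and Babichenko & Rubinstein (2020) prove communication hardness for local search and potential games. We borrow hidden paths and imitation penalties from this line of work. The nested scales in our objective recall the example of Whitney (1935). Our information tools come from Bar-Yossef et al. (2004), Barak et al. (2010), Liu et al. (2017) and Hadar et al. (2019).

## 3 METHOD

### 3.1 PROBLEM STATEMENT

Clients 1 and 2 have boundary node sets $U$ and $V$, with $n=|U|+|V|$. The *cut* is a nonnegative matrix $A\in\mathbb R^{U\times V}$ whose entries sum to one and which has no zero row or column. It is *unweighted* if its nonzero entries are equal.

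As in the main setting of CE-FedGNN, message passing takes place inside each client, and cross-client edges enter through an edge loss:
$$F(W)=f_1(W)+f_2(W)+\sum_{u,v}A_{uv}\,\ell_{uv}\big(W,h_u(W),h_v(W)\big),\qquad W\in\mathbb R^P. \tag{1}$$
Client 1 knows $f_1$ and the maps $h_u$. Client 2 knows $f_2$ and the maps $h_v$. The cut and the edge losses are public. The *dot-product loss* is $\ell_{uv}(W,h,h')=\langle h,h'\rangle$.

**Assumption 1.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

1. The functions $f_1,f_2$ and the maps $h_u,h_v:\mathbb R^P\to\mathbb B$ are 1-Lipschitz with 1-Lipschitz derivatives.
2. Each $\ell_{uv}$ is 2-Lipschitz with 2-Lipschitz gradient on $\mathbb R^P\times\mathbb B\times\mathbb B$.
3. $F(0)-\inf F\le1$.

It follows that $F$ and $\nabla F$ are $L$-Lipschitz with $L=11$.

A protocol may use any number of rounds and both public and private randomness. Its transcript, which includes the public randomness, determines an output $\hat W$. On every input satisfying Assumption 1, we require $\|\nabla F(\hat W)\|\le\varepsilon$ with probability at least $2/3$. The cost is the worst-case number of bits sent.

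Let $0<\varepsilon<1$ and $\lambda=\log_2(2n/\varepsilon)$. The notation $\tilde O$ hides a polynomial in $P,d,\lambda$. A lower bound $\tilde\Omega(x)$ means at least $\lfloor x/\lambda^c\rfloor$ bits whenever $P,d\ge\lambda^c$, for an absolute constant $c$.

For positive probability vectors $p$ on $U$ and $q$ on $V$, define
$$C_{p,q}=\operatorname{diag}(p)^{-1/2}A\operatorname{diag}(q)^{-1/2},\qquad s_k=\inf_{p,q}\sigma_k(C_{p,q}). \tag{2}$$
Here $\sigma_k$ is the $k$-th largest singular value, taken to be zero beyond the rank. Choosing the marginals of $A$ for $p,q$ gives $s_k\le1$, by Cauchy–Schwarz.

### 3.2 A MULTISCALE EXTRAPOLATION ALGORITHM

The iterates $W_t$ move by at most $\varepsilon$ per step. Let $J=\lceil\log_2(1/\varepsilon)\rceil$ and $\varrho_i=2^i\varepsilon$. For $0\le i\le J$, divide time into *level-$i$ epochs* of $2^i$ steps. Write $h^{[i]}$ for the first-order Taylor polynomial of $h$ at the first iterate of the current level-$i$ epoch, and set $h^{[J+1]}=0$.

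The polynomial $h^{[0]}$ agrees with $h$ to first order at $W_t$. Within distance $\varrho_i$ of the expansion point, and everywhere if $i=J+1$,
$$\|h^{[i]}-h\|\le\varrho_i^2,\qquad \|\nabla h^{[i]}-\nabla h\|\le\varrho_i. \tag{3}$$
Thus the corrections $h^{[i]}-h^{[i+1]}$ that change often are small, and short summaries of them suffice.

> **Algorithm 1.** Set $W_0=0$. For $t=0,1,\dots,\lceil4L/\varepsilon^2\rceil$:
>
> 1. For each level $i$ at which an epoch begins, exchange the summaries of Lemma 3.1 or Lemma 3.2.
> 2. Each client announces its share of the gradient estimate. Let $G_t$ be the sum.
> 3. If $\|G_t\|\le0.9\varepsilon$, output $W_t$.
> 4. Otherwise, obtain $W_{t+1}$ by rounding $W_t-\frac{\varepsilon}{2L}G_t/\|G_t\|$ to the grid of mesh $\varepsilon^2/(40L^2P)$.

**Lemma 3.1.** *Under Assumption 1, there are level-$i$ summaries of $\tilde O(\min\{n,1+\varrho_i^4/\varepsilon^2\})$ bits such that, with probability at least $0.9$, $\|G_t-\nabla F(W_t)\|\le\varepsilon/10$ at every step.*

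**Lemma 3.2.** *For the dot-product loss, the same conclusion holds with level-$i$ summaries of $\tilde O(k_i)$ bits, where $k_i=\min\{k\ge1:s_k\varrho_i^3\le\varepsilon\sqrt k\}$.*

**Theorem 3.3.** *Under Assumption 1, Algorithm 1 succeeds in $O(\varepsilon^{-2})$ rounds. Its cost is*

*(a) $\tilde O\big(\varepsilon^{-2}+\min\{n^{3/4}\varepsilon^{-3/2},\varepsilon^{-3}\}\big)$ for arbitrary edge losses;*

*(b) $\tilde O\big(\varepsilon^{-2}+\max_k\min\{k^{5/6}s_k^{1/3}\varepsilon^{-4/3},s_k^2\varepsilon^{-3}\}\big)$ for the dot-product loss.*

**Remark.** The model travels a distance $O(1/\varepsilon)$, so scale $\varrho$ needs $O(1/(\varepsilon\varrho))$ refreshes. On a matching, a refresh involves all nodes once $\varrho^2/\sqrt n$ reaches $\varepsilon$. For the dot product, the threshold is instead $\varrho^3/\sqrt n=\varepsilon$. These two thresholds give the exponents above.

### 3.3 LOWER BOUND AND ANALYSIS

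We show that drift can force a new estimation problem on each stretch of the training path. The first lemma finds a long inner product inside any cut.

**Lemma 3.4.** *Suppose $s_k>0$, and put $\gamma=s_k/2$. There are a probability vector $\alpha$ with $\max_i\alpha_i\le2/k$ and matrices $X,Y$ with rows of norm at most one such that $X^\top AY=\gamma\operatorname{diag}(\alpha)$.*

Next we chain many estimation problems together. Fix $b\ge4$, $0<\rho\le1/2$, and *keys* $1,\dots,N$. Link $j$ joins keys $j$ and $j+1$. A nonempty set $\mathcal S$ of links is *secret*, and the other links are *ordinary*.

Each key has a password $\pi_j\in\{\pm1\}^b$. We set $\pi_1=\mathbf 1$. Across an ordinary link the password is unchanged, and across a secret link it is redrawn uniformly. Given the passwords, the clients receive the following independent pairs, with $\xi$ going to client 1 and $\zeta$ to client 2.

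- For each $z=(j,\tau)\in[N]\times\{\pm1\}^b$, they receive colors $\xi_z,\zeta_z\in\{1,2,3\}$. These form a uniform equal pair if $\tau=\pi_j$, and a uniform unequal pair otherwise.
- For each $j\in\mathcal S$ and $a\in[b]$, they receive arrays $\xi^{j,a},\zeta^{j,a}$ of uniform signs, of any fixed size. Corresponding entries form independent pairs with correlation $\rho\,\pi_{j,a}\pi_{j+1,a}$.

The colors let the clients check a guessed password cheaply. The next lemma shows that this does not help them find one.

**Lemma 3.5.** *A protocol whose transcript determines $\pi_N$ with probability at least $0.6$ sends $\Omega(\min\{|\mathcal S|/\rho^2,2^b\})$ bits.*

Appendix B turns these inputs into an objective (1) in which every $\varepsilon$-stationary point reveals $\pi_N$.

**Theorem 3.6.** *For every cut $A$, every $k\ge1$ and every $\varepsilon\in(0,1)$, the following hold under Assumption 1.*

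*(a) There is an edge loss, the same on all edges, for which every protocol sends*
$$\tilde\Omega\big(\varepsilon^{-2}+\min\{k^{3/4}s_k^{1/2}\varepsilon^{-3/2},\ s_k^2\varepsilon^{-3}\}\big)\ \text{bits}.$$

*(b) For the dot-product loss, every protocol sends*
$$\tilde\Omega\big(\varepsilon^{-2}+\min\{k^{5/6}s_k^{1/3}\varepsilon^{-4/3},\ s_k^2\varepsilon^{-3}\}\big)\ \text{bits}.$$

**Remark.** Part (b) matches Theorem 3.3(b) on every cut. Part (a) matches Theorem 3.3(a) whenever $s_k=\Omega(1)$ for some $k=\Omega(n)$.

## 4 EXAMPLES

We evaluate the bounds on unweighted cuts, using
$$k\,\sigma_{3k}(A)\le s_k\le\sqrt{|U||V|}\,\sigma_k(A). \tag{4}$$
The right inequality follows by taking $p,q$ uniform. For the left one, delete the $k$ heaviest nodes under $p$ and the $k$ heaviest under $q$. All remaining weights are at most $1/k$, and singular values interlace.

**Bounded degree.** The adjacency matrix has operator norm $O(1)$ and squared Frobenius norm $\Theta(n)$. Hence $\Omega(n)$ of its singular values are $\Omega(1)$. By (4), $s_k=\Omega(1)$ for $k\le cn$, where $c>0$ depends on the degree bound.

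**Expanders.** Let the cut be $\Delta$-regular with $\Delta\le n/4$, and let its second adjacency singular value be $O(\sqrt\Delta)$. The same argument, after removing the top singular value, gives $s_k=\Theta(\Delta^{-1/2})$ for $2\le k\le cn$.

**Constant density.** Uniform $p,q$ give $\|C_{p,q}\|_F=O(1)$, so $s_k=O(k^{-1/2})$. The minimum in Theorem 3.3(b) is at most the geometric mean of its two arguments with weights $3/5$ and $2/5$. This mean equals $\sqrt k\,s_k\varepsilon^{-2}=O(\varepsilon^{-2})$.

For bounded $n$, the term $\varepsilon^{-2}$ dominates in every case. We obtain the following rates.

| Cut | Edge loss | Optimal bits, $\tilde\Theta(\cdot)$ |
|---|---|---|
| Bounded degree | Worst smooth loss | $\varepsilon^{-2}+\min\{n^{3/4}\varepsilon^{-3/2},\ \varepsilon^{-3}\}$ |
| Bounded degree | Dot product | $\varepsilon^{-2}+\min\{n^{5/6}\varepsilon^{-4/3},\ \varepsilon^{-3}\}$ |
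| $\Delta$-regular expander | Dot product | $\varepsilon^{-2}+\min\{n^{5/6}\Delta^{-1/6}\varepsilon^{-4/3},\ \Delta^{-1}\varepsilon^{-3}\}$ |
| Constant density | Dot product | $\varepsilon^{-2}$ |

## 5 LIMITATIONS

The algorithm uses exact local computation and sends Jacobian information, and its dependence on $P$ and $d$ is not optimized. It provides no privacy guarantee.

The hard embeddings are general smooth maps, so a specific architecture may be easier to train. The analysis of CE-FedGNN also assumes a bound on $\|W\|$. We do not impose one, and our hard instances have their stationary points far from the origin. The optimal cost for general edge losses on arbitrary cuts remains open.

## A ANALYSIS OF THE ALGORITHM

A summary is reused at iterates that depend on it. We therefore make each level-$i$ summary accurate at *every* grid point within distance $\varrho_i$ of the start of its epoch. There are $\exp(\tilde O(1))$ such points, and (3) holds at each of them for levels $i$ and $i+1$. Each summary uses fresh public randomness, so a union bound over points and epochs costs a factor $\tilde O(1)$.

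All transmitted numbers, and the Lipschitz constants of the estimates in those numbers, are polynomial in $nPd/\varepsilon$. Thus $\tilde O(1)$ bits per number make the rounding error at most $\varepsilon/20$. It remains to achieve error $\varepsilon/20$ with exact numbers.

### A.1 PROOF OF LEMMA 3.1

Let $q_v=\sum_uA_{uv}$. Client 1 can evaluate
$$\Phi_v(W,y)=\frac1{q_v}\sum_uA_{uv}\big[\partial_W\ell_{uv}+\nabla h_u^\top\partial_h\ell_{uv}\big]\big(W,h_u(W),\operatorname{proj}_{\mathbb B}y\big),$$
which is 4-Lipschitz in $y$. Its share of the gradient is $\nabla f_1+\sum_vq_v\Phi_v(W,h_v(W))$. At $W=W_t$, the sum equals
$$\sum_vq_v\Phi_v(W,0)+\sum_{i=0}^J\sum_vq_v\big[\Phi_v(W,h_v^{[i]}(W))-\Phi_v(W,h_v^{[i+1]}(W))\big].$$
The first term is known to client 1. By (3), each bracket has norm $O(\varrho_i^2)$.

At level $i$, client 2 sends the coefficients of $h_v^{[i]}$ and $h_v^{[i+1]}$ for $\tilde O(1+\varrho_i^4/\varepsilon^2)$ independent samples $v\sim q$. If this number exceeds $n$, it sends them for all nodes instead. Hoeffding's inequality in each coordinate gives error at most $\varepsilon/(40(J+1))$ at all the required points.

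The remaining share is $\nabla f_2+\sum A_{uv}\nabla h_v^\top\partial_{h'}\ell_{uv}$. Client 2 estimates it symmetrically. ∎

### A.2 PROOF OF LEMMA 3.2

*A sketch for one bilinear form.* Choose $p,q$ with $\sigma_k(C_{p,q})\le2s_k$. This is also possible when $s_k=0$, because $s_k\ge\sigma_k(A)$. Average both vectors with the uniform distribution. This at most doubles each singular value and makes all weights at least $1/(2n)$.

In the singular bases, $x^\top Ay=\sum_j\sigma_ja_jb_j$. Here $a$ depends only on $x$, $b$ depends only on $y$, $\|a\|_2\le\|x\|_\infty$, and $\|b\|_2\le\|y\|_\infty$.

The holder of $y$ sends $b_1,\dots,b_{k-1}$. It also sends independent copies of $\sum_{j\ge k}g_jb_j$, where the $g_j$ are public random signs (Alon et al., 1999). Multiplying one copy by $\sum_{j\ge k}g_j\sigma_ja_j$ gives an unbiased estimate of the tail, with variance at most $2\sigma_k^2\|a\|^2\|b\|^2$. For $M\ge1$, a median of means of $O(kM^2\log(1/\eta))$ copies has error at most
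$$\frac{s_k\|x\|_\infty\|y\|_\infty}{M\sqrt k} \tag{5}$$
with probability $1-\eta$, for each fixed $x$.

*Combining scales.* Fix an embedding coordinate, and collect its values in vectors $x(W)\in\mathbb R^U$ and $y(W)\in\mathbb R^V$. At $W_t$, the gradient of $x^\top Ay$ equals that of
$$x^{[0]\top}Ay^{[0]}=\sum_{i=0}^J\Big[(x^{[0]}-x^{[i+1]})^\top A(y^{[i]}-y^{[i+1]})+(x^{[i]}-x^{[i+1]})^\top A(y^{[0]}-y^{[i]})\Big].$$

At the start of a level-$i$ epoch, client 2 sketches the $P+1$ coefficient vectors of $y^{[i]}-y^{[i+1]}$, expanded at the current iterate, using $k=k_i$. By (3), the constant coefficient is $O(\varrho_i^2)$ in sup norm and the linear coefficients are $O(\varrho_i)$. The same bounds hold for the value and derivatives of $x-x^{[i+1]}$, which client 1 knows.

By the product rule and (5), client 1 estimates each partial derivative of the first summand with error
$$O\big(Ps_{k_i}\varrho_i^3/(M\sqrt{k_i})\big)=O(P\varepsilon/M).$$
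Client 2 handles the second summand symmetrically. A sufficiently large $M=\tilde O(1)$ makes the total error at most $\varepsilon/20$. ∎

### A.3 PROOF OF THEOREM 3.3

Suppose all estimates have error at most $\varepsilon/10$. Any output is then $\varepsilon$-stationary. A step that does not stop decreases $F$ by at least
$$0.8\varepsilon\cdot\frac{\varepsilon}{2L}-\frac{\varepsilon^2}{8L}-\frac{\varepsilon^2}{40L}=\frac{\varepsilon^2}{4L},$$
so the algorithm stops in time. Announcing the shares costs $\tilde O(\varepsilon^{-2})$ bits. Level $i$ has $O(1/(\varepsilon\varrho_i))$ epochs, and $\varepsilon\le\varrho_i<2$.

For (a), use $\min\{n,\varrho^4/\varepsilon^2\}\le n^{3/4}\varrho\,\varepsilon^{-1/2}$ to get
$$\frac{\min\{n,\varrho_i^4/\varepsilon^2\}}{\varepsilon\varrho_i}\le\min\{n^{3/4}\varepsilon^{-3/2},\ 8\varepsilon^{-3}\}.$$

For (b), a level with $k_i=1$ costs $\tilde O(\varepsilon^{-2})$. Otherwise put $k=k_i-1$, so that $s_k\varrho_i^3>\varepsilon\sqrt k$. Solving this inequality first for $1/\varrho_i$ and then for $k$ gives
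$$\frac{k}{\varepsilon\varrho_i}\le\min\{k^{5/6}s_k^{1/3}\varepsilon^{-4/3},\ 32s_k^2\varepsilon^{-3}\}.$$
Summing over the levels proves both parts. ∎

## B ANALYSIS OF THE LOWER BOUND

### B.1 PROOF OF LEMMA 3.4

Let $g(\sigma)=\int_0^\sigma(1-\gamma/x)_+\,dx/x$. Minimize $\sum_ig(\sigma_i(C_{p,q}))$ over positive probability vectors $p,q$. This objective is continuously differentiable, being the trace of a $C^1$ function of $C_{p,q}C_{p,q}^\top$. It diverges at the boundary, because $\sigma_1\ge A_{uv}/\sqrt{p_uq_v}$. A minimizer therefore exists.

At a minimizer, write $C_{p,q}=\sum_i\sigma_i\phi_i\tilde\phi_i^\top$. The derivative of the objective in $\log p_u$ is
$$-\tfrac12\sum_i(1-\gamma/\sigma_i)_+\,\phi_i(u)^2.$$
Put $Z=\sum_i(1-\gamma/\sigma_i)_+$ and $\alpha_i=(1-\gamma/\sigma_i)_+/Z$. Since $\sigma_k\ge2\gamma$, we have $Z\ge k/2$, and so $\alpha_i\le2/k$. The Lagrange conditions give
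$$\sum_i\alpha_i\phi_i(u)^2=p_u,\qquad\sum_i\alpha_i\tilde\phi_i(v)^2=q_v.$$
Keep only the indices with $\sigma_i>\gamma$, and set
$$X_{ui}=\sqrt{\frac{\gamma\alpha_i}{\sigma_ip_u}}\,\phi_i(u),\qquad Y_{vi}=\sqrt{\frac{\gamma\alpha_i}{\sigma_iq_v}}\,\tilde\phi_i(v).$$
The rows have norm at most one, and $X^\top AY=\gamma\operatorname{diag}(\alpha)$. ∎

### B.2 PROOF OF LEMMA 3.5

In this subsection, $X,Y$ denote the clients' inputs and $\Pi$ denotes the transcript. The internal information is $\iota=I(\Pi;X\mid Y)+I(\Pi;Y\mid X)$, measured in nats. We condition on public randomness and average over it. The proof uses three facts.

**(i) Direct sum** (Barak et al., 2010). Take a $C$-bit protocol and disjoint independent blocks $(X_i,Y_i)$ of its input. Form a protocol for block $i$ as follows. Publicly sample $X_{<i}$, $Y_{>i}$ and everything outside the blocks. Privately sample the missing halves, and run the original protocol.

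By independence of the blocks, the internal information of this protocol satisfies
$$\iota_i\le I(\Pi;X_i\mid X_{<i},Y)+I(\Pi;Y_i\mid X,Y_{>i}).$$
The chain rule gives $\sum_i\iota_i\le2C$.

**(ii) Removing a correlation.** Let $(X,Y)$ consist of independent pairs of uniform signs with correlations $\pm\rho$. The symmetric strong data-processing inequality states that, for every protocol,
$$I(X;Y)-I(X;Y\mid\Pi)\le\rho^2I(\Pi;X,Y)$$
(Liu et al., 2017; Hadar et al., 2019, eq. (19) and Theorem 5). The left side equals $I(\Pi;X,Y)-\iota$, so it is at most $\rho^2\iota/(1-\rho^2)$.

Let $\bar\Pi$ be the transcript when the inputs are independent. Such inputs remain independent given the transcript. The chain rule for relative entropy therefore gives $I(X;Y)\ge\mathrm{KL}(\Pi\|\bar\Pi)+I(X;Y\mid\Pi)$. By Pinsker's inequality and $\rho\le1/2$, removing the correlations changes the transcript by at most $\rho\sqrt\iota$ in total variation.

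**(iii) Making colors equal.** Let $\mu$ be a product of uniform unequal color pairs, and measure $\iota$ under $\mu$. We claim that replacing $\mu$ by any law $\nu$ with the same marginals changes the transcript by at most $\sqrt{72\iota}$ in total variation.

Let $v(x,y)$, $f(x)$ and $g(y)$ be the vectors of square roots of transcript probabilities, conditioned on the indicated inputs. The last two are taken under $\mu$. Squared Hellinger distance is at most relative entropy, so
$$\mathbb E_\mu\|v-f\|^2+\mathbb E_\mu\|v-g\|^2\le\iota.$$
The transition matrix of one unequal pair has eigenvalues $1,-\frac12,-\frac12$. Hence $\mu$ has maximal correlation $1/2$, and
$$2\iota\ge\mathbb E_\mu\|f-g\|^2\ge\operatorname{Var}f+\operatorname{Var}g-\sqrt{\operatorname{Var}f\operatorname{Var}g}\ge\tfrac12\operatorname{Var}f.$$
It follows that $\mathbb E_\mu\|v-\mathbb Ef\|^2\le9\iota$.

Draw $(x,y')\sim\nu$, and extend the draw so that $(x,y)$ and $(x',y')$ each have law $\mu$. Transcript probabilities factor into a function of each input. The arithmetic–geometric mean inequality thus gives
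$$\langle v(x,y),v(x',y)\rangle+\langle v(x,y'),v(x',y')\rangle\ge2\langle v(x,y),v(x',y')\rangle,$$
as in Bar-Yossef et al. (2004). All these vectors have unit norm, so
$$\mathbb E\|v(x,y')-v(x',y')\|^2\le2\,\mathbb E\|v(x,y)-v(x',y')\|^2\le72\iota.$$
Total variation is at most the distance between square-root vectors, which proves the claim.

**Cutting the chain.** Let $\mu_\pi$ be the input law given the passwords, and choose $j\in\mathcal S$ uniformly. Obtain $\mu'_{\pi,j}$ by removing the correlations on link $j$. Apply (i) and (ii), with the secret links as blocks. The average change in the transcript is at most $\sqrt{2\rho^2C/|\mathcal S|}$.

Next obtain $\mu''_{\pi,j}$ by also making all color pairs of keys $i>j$ unequal. For $\tau\in\{\pm1\}^b$, let $\pi^\tau$ result from multiplying every password after key $j$ coordinatewise by $\tau$. This operation preserves both the password distribution and $\mu''_{\pi,j}$.

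The $2^b$ blocks $\{(i,\tau\pi_i):i>j\}$ are disjoint. Making the colors in block $\tau$ equal turns $\mu''_{\pi,j}$ into $\mu'_{\pi^\tau,j}$. By (i) and (iii), the average change over $\tau$ is at most $12\sqrt{C/2^b}$. Under $\mu''_{\pi,j}$, the output equals $\tau\pi_N$ with probability at most $2^{-b}$ for uniform $\tau$. Therefore
$$0.6\le2^{-b}+12\sqrt{C/2^b}+\sqrt{2\rho^2C/|\mathcal S|},$$
which proves the lemma. ∎

### B.3 AN OBJECTIVE THAT REVEALS THE LAST PASSWORD

The objective has a clock variable $t$ and registers that hold passwords. Descent moves the clock forward when the current registers are correct, and backward otherwise. The accumulated decrease is stored in wells. To preserve smoothness, many narrow wells are repeatedly replaced by one wider well.

**Keys and scales.** Let $K\ge1$ and $m=2^K$. Define words by
$$\mathsf w_0=(0,0),\qquad \mathsf w_i=(i)\,\mathsf w_{i-1}\,(i)\,\mathsf w_{i-1}\,(i).$$
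Write $\mathsf w_K=(l_1,\dots,l_N)$. Key $j$ has level $l_j$ and scale $R_j=2^{l_j/2}\le\sqrt m$. Consecutive levels differ by at most one. Exactly $m$ links join two keys of level zero, and these links are disjoint. We call them *candidates*, and $\mathcal S$ will be a subset of them.

The parent $j^+$ is the first later key of higher level, or $\infty$ if there is none. The descendants of $j$, if any, form the copy of $\mathsf w_{l_j-1}$ immediately before it. The scales in $\mathsf w_i$ sum to
$$2^i\Big(2+3\sum_{a=1}^i2^{-a/2}\Big)\le10\cdot2^i. \tag{6}$$

**The clock.** Set $R_j=R_1$ for $j<1$ and $R_j=R_N$ for $j>N$. Define knots by $t_0=0$ and $t_j-t_{j-1}=R_j$. Let $\varphi_j$ be the piecewise linear function equal to one at $t_j$ and zero at all other knots, so that $\sum_j\varphi_j=1$. Put
$$\kappa_j=\int\varphi_j,\qquad\Theta_j(t)=\frac1{\kappa_j}\int_{-\infty}^t\varphi_j,\qquad\Theta_\infty=0,\qquad D_j=\kappa_j+\sum_{i:\,i^+=j}D_i.$$
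By (6), $D_j=O(R_j^2)$. The ramp $\Theta_j$ rises from zero to one on $[t_{j-1},t_{j+1}]$. Also $\Theta_j\ge\Theta_{j+1}$, since on $[t_j,t_{j+1}]$ their difference is concave and nonnegative at the endpoints. Define
$$\omega_j=\Theta_{j-1}-\Theta_{j+2},\qquad\chi_j=\Theta_{j-4}-\Theta_{j^++3}.$$
The window $\omega_j$ equals one on $[t_j,t_{j+1}]$ and vanishes outside $[t_{j-2},t_{j+3}]$. The cutoff $\chi_j$ equals one on $[t_{j-3},t_{j^++2}]$ and vanishes outside $I_j=[t_{j-5},t_{j^++4}]$.

**Registers.** Each level has twelve registers in $\mathbb R^b$, assigned cyclically to its keys. Write $w_j$ for the register of key $j$. At most two keys of level $l_j$ lie between $j$ and $j^+$. So if $j<j'$ share a register, then $j'\ge j^++10$ and $I_j\cap I_{j'}=\emptyset$.

**Terms.** We use three scalar functions.

- The step $S$ equals $3x^2-2x^3$ on $[0,1]$, zero to the left, and one to the right.
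- The Huber function $H$ has $H(0)=0$ and $H'(x)=\max\{-1,\min\{1,x\}\}$.
- The odd function $Q$ has $Q'(x)=\min\{1,(5-|x|)_+\}$. Thus $Q(x)=x$ on $[-4,4]$, and $|Q|\le9/2$.

For $\tau\in\{\pm1\}^b$ and $c\in\{0,1,2\}$, let
$$B^{(c)}_{j,\tau}=\prod_{a=1}^bS(\tau_aw_{j,a}/R_j-c).$$
Each $B^{(c)}_{j,\tau}$ with $c<2$ equals one on the support of $B^{(c+1)}_{j,\tau}$. Write $i\sim j$ when an ordinary link joins the two keys. Define
$$\psi_{j,\tau}=2\beta D_j(\Theta_j-\Theta_{j^+})B^{(2)}_{j,\tau}+8B^{(1)}_{j,\tau}\sum_{i\sim j}\omega_{\min(i,j)}R_i\sum_a\big(5+Q(\tau_aw_{i,a}/R_i)\big),$$
$$\Psi_{j,a}=\omega_j\,Q(w_{j,a})\,Q(w_{j+1,a})\qquad(j\in\mathcal S),$$
$$\mathcal G_0=\beta\int_0^t\Big(1-2\sum_{j\le0}\varphi_j\Big)+\sum_wR\,H\big((|w|/R-3)_+\big)-8\omega_0R_1\sum_aQ(w_{1,a}/R_1).$$
The middle sum in $\mathcal G_0$ is a penalty over all register coordinates $w$, each with its own scale $R$. The slope $\beta=O(b)$ is chosen below. Every term involving key $j$ vanishes for $t\notin I_j$.

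**Lemma B.1.** *Suppose $|\theta_{j,a}-\pi_{j,a}\pi_{j+1,a}|\le1/2$ for all $j\in\mathcal S$ and $a\in[b]$. Let*
$$\mathcal G=\mathcal G_0-\sum_{j=1}^N\psi_{j,\pi_j}-\sum_{j\in\mathcal S,\,a}\theta_{j,a}\Psi_{j,a}.$$
*At every point with $\|\nabla\mathcal G\|<1$, we have $\operatorname{sign}(w_N)=\pi_N$.*

*Proof.* Fix such a point, and abbreviate $B_j=B^{(2)}_{j,\pi_j}$.

*Step 1: adjacent registers are correct together.* Let $t\in[t_j,t_{j+1}]$ with $1\le j<N$, and let $\{i,i'\}=\{j,j+1\}$. We show that $B_i>0$ implies $B_{i'}=1$.

Otherwise, $x=\pi_{i',a}w_{i',a}/R_{i'}<3$ for some $a$. Differentiate $\mathcal G$ in the coordinate $w_{i',a}$, in direction $\pi_{i',a}$. No other key uses this register at time $t$. All contributions from the $\psi$ terms, and from the last term of $\mathcal G_0$, are nonpositive. There are two cases.

- If link $j$ is ordinary, then $\psi_{i,\pi_i}$ contributes $-8Q'(x)$. Key $i'$ lies on at most one secret link, which contributes at most $\frac32\cdot\frac92Q'(x)\le7Q'(x)$.
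- If link $j$ is secret, it contributes at most $-\frac12\cdot2Q'(x)$, because $\pi_{i,a}w_{i,a}>2$. No other secret link involves $i'$.

In both cases these terms total at most $-Q'(x)$, which equals $-1$ on $[-4,3)$. The penalty contributes at most zero for $x<3$, and exactly $-1$ for $x<-4$. The derivative is therefore at most $-1$, a contradiction.

Applying the implication in both directions shows that $B_j=B_{j+1}\in\{0,1\}$. For $t\in[t_0,t_1]$, the same argument with the last term of $\mathcal G_0$ gives $B_1=1$.

*Step 2: the clock cannot stop early.* We have $\partial_t\mathcal G=\beta\Xi+E$, where
$$\Xi=1-2\sum_{j\le0}\varphi_j-2\sum_{j=1}^N\frac{\varphi_j}{\kappa_j}\Big(D_jB_j-\sum_{i:\,i^+=j}D_iB_i\Big)$$
and $E$ collects the derivatives of the windows. At most five windows are active at once. Each has derivative $O(1/R_j)$ and multiplies a term of size $O(bR_j)$. Hence $|E|\le C_0b$ for an absolute constant $C_0$. Take $\beta=C_0b+1$, so that $|\Xi|<1$ at our point.

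If $B_j=1$, the $j$-th parenthesis is at least $\kappa_j$. If $B_j=0$, it is at most zero. By Step 1, $\Xi\le-1$ for $t\le t_1$, and $|\Xi|\ge1$ for $t_1\le t\le t_N$. Thus $t>t_N$. In that range, $B_N=0$ would give $\Xi\ge1$. So $B_N>0$, which proves the lemma. ∎

### B.4 SPLITTING THE OBJECTIVE BETWEEN THE CLIENTS

Neither client knows which $\psi_{j,\tau}$ occur in $\mathcal G$. We use the colors to select them. From now on, $b=\lceil2\lambda\rceil$ and $m\le\varepsilon^{-2}$.

Call a function *$R$-tame* if its sup norm, its Lipschitz constant and the Lipschitz constant of its gradient are at most $\lambda^{O(1)}$, $\lambda^{O(1)}/R$ and $\lambda^{O(1)}/R^2$, respectively. A sum of such functions whose supports have disjoint interiors is again $R$-tame. Indeed, at each point at most one summand has a nonzero value or gradient.

A *switch* $z$ consists of public functions $\psi_z,\chi_z$ and the clients' colors $\xi_z,\zeta_z$. We require the switches to form $\lambda^{O(1)}$ groups, each with a scale $R\in[1,\sqrt m]$, such that:

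- $\psi_z/R^2$ and $\chi_z$ are $R$-tame;
- $\chi_z=1$ on the support of $\psi_z$;
- within a group, the supports of the $\chi_z$ have disjoint interiors.

The functions $\psi_{j,\tau}$ with cutoffs $\chi_jB^{(0)}_{j,\tau}$, grouped by the register of $j$, satisfy these conditions. Different keys in a group occupy disjoint times, and different $\tau$ occupy different orthants.

Give each group three new coordinates $e_1,e_2,e_3$, and define
$$g_1=\Lambda\sum_{\text{groups}}R^2\sum_{c=1}^3H\Big(\frac{e_c}{R}-3\sum_{z\text{ in group}}\chi_z\mathbf 1[\xi_z=c]\Big),\qquad g_2=-\sum_z\psi_z\,S\Big(\frac{e_{\zeta_z}}{R}-1\Big).$$
Client 1 knows $g_1$, and client 2 knows $g_2$. Choose $\Lambda=\lambda^{O(1)}$ so that $|\partial_{e_c}g_2|\le(\Lambda-1)R$ everywhere.

**Lemma B.2.** *If $\Gamma$ is a sufficiently large fixed power of $\lambda$, then for every differentiable $\mathcal H(t,w)$,*
$$\|\nabla(\mathcal H+g_1+g_2)\|\le1/\Gamma\quad\Longrightarrow\quad\Big\|\nabla\Big(\mathcal H-\sum_{z:\,\xi_z=\zeta_z}\psi_z\Big)\Big\|<1.$$

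*Proof.* If an argument of $H$ had absolute value at least one, the corresponding derivative in $e_c$ would have absolute value at least $R\ge1$. So all these arguments lie in $(-1,1)$.

On the support of $\psi_z$, it follows that $e_{\zeta_z}/R\in(2,4)$ when $\xi_z=\zeta_z$, and $e_{\zeta_z}/R\in(-1,1)$ otherwise. The factor $S$ therefore equals $\mathbf 1[\xi_z=\zeta_z]$ and has zero derivative. Hence
$$\nabla_eg_2=0,\qquad\nabla_{t,w}g_2=-\sum_{z:\,\xi_z=\zeta_z}\nabla\psi_z.$$
In particular, $\|\nabla_eg_1\|\le1/\Gamma$. Since $R\|\nabla\chi_z\|\le\lambda^{O(1)}$, the chain rule gives $\|\nabla_{t,w}g_1\|\le\lambda^{O(1)}/\Gamma$. The conclusion follows. ∎

### B.5 PROOF OF THEOREM 3.6

Choose a fixed power $\Gamma$ of $\lambda$ that dominates all the tameness and Lipschitz factors in the construction. None of these factors depends on $\Gamma$. We may assume $\varepsilon\le\Gamma^{-3}$, since otherwise the claimed bounds are at most $\lambda^{O(1)}$. The dimensions used below are $\lambda^{O(1)}$, and larger dimensions are obtained by padding.

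**Local losses.** Given $r\in[\Gamma^2\varepsilon,1]$, let $m\ge2$ be the largest power of two not exceeding $1/(\Gamma^2\varepsilon r)$. Identify $W/r$ with $(t,w,e)$, and set
$$f_1(W)=\Gamma\varepsilon r\,(\mathcal G_0+g_1)(W/r),\qquad f_2(W)=\Gamma\varepsilon r\,g_2(W/r).$$
The unscaled functions are $\Gamma\sqrt m$-Lipschitz with $\Gamma$-Lipschitz gradients. Since $\Gamma^2\varepsilon\sqrt m\le1$ and $\Gamma^2\varepsilon/r\le1$, the local losses satisfy Assumption 1.

We will arrange that the edge sum in (1) equals
$$-\Gamma\varepsilon r\sum_{j\in\mathcal S,\,a}\theta_{j,a}\Psi_{j,a}(W/r), \tag{7}$$
with $\theta$ as in Lemma B.1. The unscaled objective is then at least $-\lambda^{O(1)}m$ everywhere and at most $\lambda^{O(1)}m$ at the origin. Thus $F(0)-\inf F\le\Gamma^2\varepsilon rm\le1$. By Lemmas B.2 and B.1, every $\varepsilon$-stationary point of $F$ reveals $\pi_N$.

**Placing the correlations on the cut.** Take $X,Y,\alpha,\gamma$ from Lemma 3.4, and put
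$$\rho=\max\Big\{\frac1{2\sqrt k},\ \frac{\Gamma^4\varepsilon}{\gamma}\Big\},\qquad\delta=\gamma\rho.$$
If $s_k=0$ or $\rho>1/2$, then $s_k^2\varepsilon^{-3}\le\lambda^{O(1)}/\varepsilon$, and the $\varepsilon^{-2}$ bound proved at the end suffices. So assume $\rho\le1/2$. Then $\Gamma^4\varepsilon\le\delta\le1$.

Let the sign arrays have one row for each entry of $\alpha$, and $M=O(\lambda)$ columns. Define
$$x_u^{j,a}=\frac{X_u\,\xi^{j,a}}{\sqrt M},\qquad y_v^{j,a}=\frac{Y_v\,\zeta^{j,a}}{\sqrt M},\qquad\theta_{j,a}=\frac1{\rho M}\sum_{i,c}\alpha_i\,\xi^{j,a}_{ic}\zeta^{j,a}_{ic},$$
where $X_u,Y_v$ are rows. Lemma 3.4 gives
$$\sum_{u,v}A_{uv}\langle x_u^{j,a},y_v^{j,a}\rangle=\delta\,\theta_{j,a}. \tag{8}$$

Given the passwords, $\theta_{j,a}$ has mean $\pi_{j,a}\pi_{j+1,a}$. Since $\sum_i\alpha_i^2\le2/k\le8\rho^2$, Hoeffding's inequality bounds the probability of a deviation above $1/2$ by $2e^{-M/64}$. Each entry of $X_u\xi^{j,a}$ and $Y_v\zeta^{j,a}$ is 1-sub-Gaussian. With probability at least $0.9$, therefore, the hypothesis of Lemma B.1 holds and all the vectors $x_u^{j,a},y_v^{j,a}$ have norm $O(\sqrt\lambda)$.

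The instances below satisfy Assumption 1 on this event. Extend the protocol arbitrarily to other inputs, within the same bit budget. It then recovers $\pi_N$ with probability at least $0.6$. Since $2^b\ge4n^2/\varepsilon^2\ge m/\rho^2$, Lemma 3.5 shows that it sends $\Omega(|\mathcal S|/\rho^2)$ bits.

**The dot-product loss.** Let $r=(\Gamma^3\varepsilon/\delta)^{1/3}$, which lies in $[\Gamma^2\varepsilon,1]$. Make all $m$ candidates secret. The embedding space has one block $\mathbb R^M$ for each pair of a level-zero register and an index $a$. Place $x_u^{j,a}$ and $y_v^{j,a}$ in the block indexed by the register of $j$ and by $a$. Set
$$h_u(W)=-\frac{r^2}{\Gamma}\sum_{j,a}\Psi_{j,a}(W/r)\,x_u^{j,a},\qquad h_v(W)=\frac{r^2}{\Gamma}\sum_{j,a}\chi_j(W/r)\,y_v^{j,a}.$$
The sums are 1-tame functions of $W/r$, so these maps satisfy Assumption 1.

We have $\Psi_{j,a}\chi_j=\Psi_{j,a}$, while $\Psi_{j,a}\chi_{j'}=0$ for any other key $j'$ with the same register. By (8) and the identity $r^4\delta/\Gamma^2=\Gamma\varepsilon r$, the edge sum equals (7). Moreover,
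$$|\mathcal S|=m\ge\varepsilon^{-4/3}\delta^{1/3}/\lambda^{O(1)}. \tag{9}$$

**A general smooth loss.** Let $r=\Gamma^4\varepsilon/\delta$, which also lies in $[\Gamma^2\varepsilon,1]$. Candidate windows have length $O(1)$, and distinct knots are at least one apart. Make every $\lceil C_1/\sqrt r\rceil$-th candidate secret, starting with the first, where $C_1$ is a large absolute constant. There are then $r^{-1/2}$-tame clock cutoffs $\bar\chi_j$ with disjoint supports, each equal to one on the support of $\omega_j$. Set
$$h_u(W)=\frac r\Gamma\sum_{j\in\mathcal S}\bar\chi_j(W/r)\,(x_u^{j,a})_{a\le b},\qquad h_v(W)=\frac r\Gamma\sum_{j\in\mathcal S}\bar\chi_j(W/r)\,(y_v^{j,a})_{a\le b}.$$
These maps have norm at most $r$, are $\sqrt r$-Lipschitz, and have 1-Lipschitz derivatives.

Write $h_a$ for the $a$-th block of $h$, and apply $Q$ entrywise. Define the public edge loss
$$\ell(W,h,h')=-\frac{r^2}{\Gamma}\sum_{j\in\mathcal S,\,a}\Psi_{j,a}(W/r)\,\big\langle Q(h_a/r),Q(h'_a/r)\big\rangle.$$
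The sum is a 1-tame function of $(W,h,h')/r$, so $\ell$ satisfies Assumption 1. On our embeddings, $Q$ acts as the identity. By (8) and the identity $r^2\delta/\Gamma^3=\Gamma\varepsilon r$, the edge sum again equals (7). This time,
$$|\mathcal S|=\Omega(m\sqrt r)\ge\varepsilon^{-3/2}\delta^{1/2}/\lambda^{O(1)}. \tag{10}$$

**The resulting bounds.** Let $\eta=1/3$ in (9) and $\eta=1/2$ in (10). Up to factors $\lambda^{O(1)}$, the quantity $|\mathcal S|/\rho^2$ is at least $\varepsilon^{-1-\eta}\gamma^\eta\rho^{\eta-2}$. Substituting $\rho$ gives
$$\min\{k^{1-\eta/2}s_k^{\eta}\,\varepsilon^{-1-\eta},\ s_k^2\varepsilon^{-3}\}.$$
These are the cut-dependent terms in parts (b) and (a), respectively.

**The term $\varepsilon^{-2}$.** Use the dot-product loss with all embeddings zero. Take $r=\Gamma^2\varepsilon$, $\alpha=(1)$ and $\rho=1/2$, and make all candidates secret. The concentration bound for $\theta$ still applies, and
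$$\theta_{j,a}=-2+\frac4M\sum_{c=1}^M\mathbf 1\big[\xi^{j,a}_c=\zeta^{j,a}_c\big].$$
Add the public 1-tame term $2\sum_{j,a}\Psi_{j,a}$ to $\mathcal G_0$. For each $(j,a,c)$, add a switch with function $4\Psi_{j,a}/M$ and cutoff $\chi_j$, using the two signs as its colors. Group these switches by $a$, $c$ and the register of $j$.

The scaling estimates above are unchanged. Lemma B.2 reduces the resulting objective to the same function $\mathcal G$, so its $\varepsilon$-stationary points reveal $\pi_N$. Lemma 3.5 gives a lower bound of $\Omega(m)=\tilde\Omega(\varepsilon^{-2})$ bits. Taking the harder of the two instances in each part completes the proof. ∎
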